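# Incremental Shortest Paths in Undirected Networks with Nonnegative Costs: Randomized Polynomial Time for Any Fixed Number of Excluded Arcs

Claude

*Autonomous unpublished manuscript*

In the incremental shortest path problem with arc exclusion, we are given a path $P^0$ and seek a cheapest simple path with the same end nodes that gives up at most $k$ arcs of $P^0$. In directed networks, this problem is known to be NP-hard for $k=2$. We show that in undirected networks with nonnegative costs encoded in binary, it can be solved in randomized polynomial time for every fixed $k$. The exponent is $O(k)$, and it cannot be $o(k/\log k)$ unless the randomized exponential time hypothesis fails. Under the same assumptions on the network, we find a shortest simple path or cycle through any fixed number of prescribed elements in randomized polynomial time. The earlier algebraic algorithms for that problem are pseudopolynomial in the costs. Our method applies cost scaling to a table of Taylor coefficients of a sum of determinants.

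*Subject classifications:* networks/graphs: distance algorithms; analysis of algorithms: computational complexity.
*Area of review:* Optimization.

## 1. Introduction

We first describe the setting. An incremental optimization problem consists of an optimization problem, a feasible solution that is currently in use, and a limit $k$ on how far that solution may be changed. The goal is the best solution within the limit. Şeref et al. (2009) introduced this framework, motivated by railroads that prefer to revise their operating plans gradually.

For shortest paths, they found that the measure of change decides the complexity. Limiting the number of new arcs leads to a simple dynamic program. Limiting the number of abandoned arcs leads to a problem that is NP-hard for $k=2$. Their reduction is from the two disjoint paths problem of Fortune et al. (1980), and it relies on arcs having directions. Many physical links can be used both ways, so it is natural to ask whether the hardness remains in undirected networks.

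Once the abandoned arcs are chosen, the task is to find a shortest simple path through the surviving pieces of the old one. This is the problem of a shortest path, or cycle, through prescribed elements. A shortest cycle through two nodes can be found by network flows (Suurballe 1974). For $k$ elements, Björklund et al. (2012) give a randomized algorithm that takes $2^k n^{O(1)}$ time with unit costs, and Wahlström (2013) expresses the problem by a sum of exponentially many (in $k$) determinants. Such methods place costs in the exponent of an indeterminate, so their running time grows polynomially with the largest cost $C$. Rounding the costs gives only approximate solutions. We know of no published algorithm that is polynomial in $\log C$, even for a cycle through three nodes.

In this paper, we give such an algorithm. For undirected networks with $m$ arcs and nonnegative costs, it solves both the prescribed element problem and the arc exclusion problem in $m^{O(k)}\log^{O(1)}C$ time, with a small probability of error. The constant in the exponent is very large, so the result classifies these problems and is not a practical method.

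Like the scaling algorithms of Gabow (1985), our algorithm reads the costs one bit at a time. Those algorithms typically pass dual variables from one phase to the next. We pass on the low-order Taylor coefficients of a polynomial that lists all nearly optimal solutions. Changing a cost requires coefficients of higher order, and our main step recovers these from the stored ones with no loss of precision.

Several ingredients come from algebraic complexity. Ranks of matrices of partial derivatives were used by Nisan and Wigderson (1997), and unbalanced partitions of the variables by Limaye et al. (2021). Recovering a polynomial from a relation among its derivatives appears in Kopparty (2015) and Guo et al. (2022). For a single determinant in which each variable occurs once, Chatterjee et al. (2023) study limits and Aravind et al. (2026) study reconstruction.

The remainder of the paper has three parts. In §2, we develop the algorithm for paths through prescribed arcs. In §3, we apply it to the arc exclusion problem and to cycles, and we show that the exponent for arc exclusion must grow with $k$ under standard assumptions. We conclude in §4.

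## 2. A Determinant and Cost Scaling-Based Algorithm

In this section, we solve the following problem. Throughout the paper, paths and cycles are simple, and networks have no loops or isolated nodes. There are $m\ge2$ arcs, and the costs are integers between $0$ and $C$, where $C\ge 2$.

**Definition 2.1 (Shortest Path Through Prescribed Arcs).** Let $G=(N,A)$ be an undirected network with nonnegative costs, let $s$ and $t$ be distinct nodes, and let $K$ be a set of $k\ge1$ arcs. A path is *feasible* if it joins $s$ to $t$ and contains $K$. Find a feasible path of minimum cost, or report that none exists.

**Theorem 2.2.** *For any $0<\varepsilon\le 1/2$, a randomized algorithm solves the problem of Definition 2.1 with probability at least $1-\varepsilon$ in $m^{O(k)}\log^{O(1)}(C/\varepsilon)$ time. Any path that it returns is feasible.*

We encode the feasible paths in a polynomial in §2.1. We derive relations among its derivatives in §2.2, solve these relations in §2.3, and complete the proof in §2.4.

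### 2.1. Algebraic Formulation

Subdivide every arc into three, and put its cost on the first of the three. For an arc of $K$, prescribe only the middle one. The network is now simple, $s$ and $t$ are not adjacent, and the prescribed arcs have cost zero, are pairwise disjoint, and avoid $s$ and $t$. Call the other arcs *free*. For the rest of §2, $m$ denotes the number of free arcs, which is at most three times its original value.

Let $\mathbb F$ be a finite field of characteristic two, whose size we choose later. Give each free arc $e=1,\dots,m$ a variable $x_e$. Form the matrix indexed by $N$ that has ones on the diagonal, $x_e$ in positions $(i,j)$ and $(j,i)$ for each free arc $e=\{i,j\}$, and zeros elsewhere.

For an orientation $\sigma$ of the prescribed arcs, obtain $M_\sigma$ from this matrix as follows. For each ordered pair $(i,j)\in\sigma\cup\{(t,s)\}$, replace row $i$ by the unit vector with its one in column $j$. Define

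$$f(x)=\sum_\sigma \det M_\sigma(x). \tag{1}$$

There are $2^k$ terms, and each variable occupies at most two entries of each matrix. We write $1_S$ for the incidence vector of the free arcs in a set $S$. The next lemma is the cancellation argument of Wahlström (2013), adapted to paths.

**Lemma 2.3.** *We have $f=\sum_{\alpha\in\mathcal X}x^\alpha$, where $\mathcal X$ consists of the vectors $1_P+2\cdot1_J$ such that $P$ is a feasible path and $J$ is a matching that avoids the nodes of $P$.*

*Proof.* Signs play no role in characteristic two. Thus, (1) has one term for each permutation of $N$ that sends $t$ to $s$, sends every other node to itself or a neighbor, and uses each prescribed arc in exactly one direction.

Reversing a cycle of length at least three that avoids $t$ preserves these conditions and the monomial. A permutation with $j$ such cycles lies in a class of $2^j$ permutations under reversals, and the class contributes zero unless $j=0$.

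If $j=0$, the cycle through $t$ gives a path $P$ from $s$ to $t$, and all other cycles have length one or two. A cycle of length two cannot use a prescribed arc. Hence, $P$ is feasible and the cycles of length two form the matching $J$. Each pair $(P,J)$ arises once, and distinct pairs give distinct monomials. □

If no feasible path exists, then $f=0$. In the analysis, we assume that $f\ne0$. For a nonnegative integer vector $w$ and an indeterminate $\tau$, let

$$\operatorname{opt}(w)=\min_{\alpha\in\mathcal X}w\cdot\alpha,\qquad F_w(x)=\sum_{\alpha\in\mathcal X}\tau^{\,w\cdot\alpha-\operatorname{opt}(w)}x^\alpha .$$

Equivalently, $F_w=\tau^{-\operatorname{opt}(w)}f(\tau^{w_1}x_1,\dots,\tau^{w_m}x_m)$. Modulo $\tau^B$, this polynomial lists the vectors whose cost exceeds the optimum by less than $B$.

For a polynomial $F$, define its Taylor coefficients $F^{(\alpha)}$ by $F(x+y)=\sum_\alpha F^{(\alpha)}(x)y^\alpha$. The *order* of $F^{(\alpha)}$ is $|\alpha|=\sum_e\alpha_e$. In every characteristic,

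$$F^{(\beta)}(x+y)=\sum_\delta\binom{\beta+\delta}{\beta}F^{(\beta+\delta)}(x)\,y^\delta, \tag{2}$$

where the binomial coefficient is a product over coordinates. Note that $F_w^{(\alpha)}=0$ unless $\alpha\in\{0,1,2\}^m$.

Put $h=(2^{32}+64)k$, and fix a point $p\in\mathbb F^m$. The *table* of $w$ with *precision* $B$ is the list

$$F_w^{(\alpha)}(p)\bmod\tau^B\qquad\text{for all }|\alpha|\le3h.$$

It has $m^{O(k)}$ entries, whose lengths do not depend on $w$.

### 2.2. A Rank Bound for Taylor Coefficients

Choose $b\in\{1,2\}$ and a set $W$ of $h$ free arcs. Let $Z$ consist of the first $64k$ arcs of $W$, and let $Y=W\setminus Z$. The *test matrix* $H$ of $(w,b,W)$ has a row for each $k$-element subset $S\subseteq Y$ and a column for each $32k$-element subset $T\subseteq Z$. Its entries are

$$H[S,T]=F_w^{(b\,1_{S\cup T})}(x).$$

There are $\binom{2^{32}k}{k}\ge2^{32k}$ rows and $\binom{64k}{32k}\ge2^{32k}$ columns. All entries have the same order, $33bk$.

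**Lemma 2.4.** *Every test matrix has rank at most $2^{31k}$ over $\mathbb F(\tau,x)$.*

*Proof.* Let $\mathbb L$ be the field of rational functions in $\tau$ and the variables outside $Z$. We regard all polynomials as elements of $\mathbb L[x_Z]$. Fix $\sigma$, and let $M$ be $M_\sigma$ with each $x_e$ replaced by $\tau^{w_e}x_e$. We claim that the polynomials $(\det M)^{(b1_S)}$, over all rows $S$, span a space of dimension at most $2^{30k}$ over $\mathbb L$.

We may assume that $\det M\neq0$. Because $\mathbb L$ is infinite, some assignment of values in $\mathbb L$ to $x_Z$ turns $M$ into an invertible matrix $M^0$. The difference $M-M^0$ is supported on $I\times I$, where $I$ is the set of end nodes of the arcs in $Z$. Let $X$ be that block of the difference, and note that $|I|\le128k$.

Replacing $x_e$ by $x_e+y_e$ for $e\in S$ adds to $M$ a matrix $\Delta$ of rank at most $2k$. The matrix $M^0+\Delta$ is invertible over $\mathbb L(y)$, and its inverse differs from $(M^0)^{-1}$ by a matrix of rank at most $2k$. Let $Q$ be the $I\times I$ block of $(M^0)^{-1}$, and let $Q+E$ be the same block of $(M^0+\Delta)^{-1}$. Then $E$ has rank at most $2k$, and

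$$\det(M+\Delta)=\det(M^0+\Delta)\,\det(\mathrm{Id}+QX+EX).$$

The expansion of the determinant of a sum, followed by the Cauchy–Binet formula, gives

$$\det(\mathrm{Id}+QX+EX)=\sum_{\substack{I_1,I_2\subseteq I\\ |I_1|=|I_2|\le2k}}\det E[I_1,I_2]\;g_{I_1,I_2}.$$

The polynomials $g_{I_1,I_2}\in\mathbb L[x_Z]$ depend only on $Q$ and $X$, and therefore not on $S$. Their number is at most

$$\sum_{i\le4k}\binom{256k}{i}\le(64\mathrm e)^{4k}<2^{30k}.$$

An $\mathbb L$-linear functional that vanishes on all of them, extended to scalars in $\mathbb L(y)$, vanishes on $\det(M+\Delta)$. It therefore vanishes on the coefficient of $y^{b1_S}$, which is $(\det M)^{(b1_S)}$. This proves the claim.

Summing over the $2^k$ orientations, we see that the polynomials $F_w^{(b1_S)}$ span a space of dimension at most $2^{31k}$ over $\mathbb L$. Row $S$ of $H$ is obtained from $F_w^{(b1_S)}$ by taking Taylor coefficients in the variables of $Z$. This map is $\mathbb L$-linear and is the same for every $S$, so the lemma follows. □

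We will know the entries of $H$ only modulo a power of $\tau$, and dividing by a minor of $H$ could destroy all precision. The following factorization lets us avoid such divisions. It is used only in the analysis.

**Lemma 2.5.** *For each $w$, there is a nonzero polynomial $\Gamma_w\in\mathbb F[x]$ of degree at most $6m(4m)^h$ such that the following hold whenever $\Gamma_w(p)\ne0$.*

(i) *$F_w(p)$ is not divisible by $\tau$.*

(ii) *Every test matrix of $w$ has a factorization*

$$H(p+y)=\Phi(y)\,D\,\Psi(y), \tag{3}$$

*where $\Phi$ and $\Psi$ are invertible over the power series ring $\mathbb F[[\tau,y]]$, and $D$ is a rectangular diagonal matrix whose nonzero entries are nonnegative powers of $\tau$. The matrix $D$ has a zero row and a zero column.*

*Proof.* Apply Gaussian elimination to $H(x)$ over $\mathbb F(\tau,x)$. At each step, choose as pivot a remaining nonzero entry whose order of vanishing in $\tau$ is least. All pivots and all row and column multipliers then have nonnegative order in $\tau$.

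Let $\mu_i$ be the minor on the first $i$ pivot rows and columns, with $\mu_0=1$. The $i$th pivot is $\mu_i/\mu_{i-1}$, and each multiplier in step $i$ is a minor of $H$ divided by $\mu_i$. Write $\mu_i=\tau^{\nu_i}g_i(\tau,x)$ with $g_i(0,x)\ne0$. The numerator of each such multiplier is divisible by $\tau^{\nu_i}$.

Suppose that $g_i(0,p)\ne0$ for all $i$. Then each $g_i(\tau,p+y)$ is a unit of $\mathbb F[[\tau,y]]$. All multipliers belong to this ring, and each pivot is a unit times a nonnegative power of $\tau$. Absorbing the units into $\Phi$ gives (3). By Lemma 2.4, there are fewer pivots than rows and fewer pivots than columns.

Let $\Gamma_w$ be the product of $F_w|_{\tau=0}$ and all the polynomials $g_i(0,x)$ of all test matrices. There are at most $2m^h$ test matrices. Each has at most $2^h$ pivots, and its entries have degree at most $2m$ in $x$. Thus, the degree of $\Gamma_w$ is at most $2m+2m^h\cdot2m\cdot4^h\le6m(4m)^h$. □

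We call $p$ *regular* for $w$ if $\Gamma_w(p)\neq0$.

### 2.3. Extending a Table Without Loss of Precision

The next lemma is the main step of the algorithm. Let $R=\mathbb F[\tau]/(\tau^B)$.

**Lemma 2.6.** *Suppose that $p$ is regular for $w$, and let $j\in\{3h+1,3h+2\}$. Given the values $F_w^{(\alpha)}(p)\in R$ for all $|\alpha|<j$, we can compute the values for all $|\alpha|=j$ with $m^{O(k)}B^{O(1)}$ operations in $\mathbb F$.*

*Proof.* We construct a system of linear equations, show that the true values satisfy it, and show that it has no other solution. There is one unknown $\xi_\gamma\in R$ for each $\gamma\in\{0,1,2\}^m$ with $|\gamma|=j$.

*The equations.* Take a test matrix, and write $H(p+y)=\sum_\eta H_\eta y^\eta$ over $R$. By (2),

$$H_\eta[S,T]=\binom{b1_{S\cup T}+\eta}{\eta}F_w^{(b1_{S\cup T}+\eta)}(p). \tag{4}$$

Take $\delta\in\{0,1,2\}^m$ with $|\delta|=j-33bk$, which is positive. We compare vectors coordinatewise. The matrices $H_\eta$ with $\eta\le\delta$ and $\eta\ne\delta$ are known, and each entry of $H_\delta$ is zero or a known multiple of an unknown.

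Call a family $u=(u_\theta)_{0\le\theta\le\delta}$ of row vectors over $R$ *admissible* if

$$\sum_{\theta\le\eta}u_\theta H_{\eta-\theta}=0\qquad\text{for all }0\le\eta\le\delta,\ \eta\ne\delta. \tag{5}$$

Call a column vector $v$ over $R$ *admissible* if $H_0v=0$. Both conditions involve only known quantities. For each admissible $u$ and $v$, impose the equation

$$\sum_{\theta\le\delta}u_\theta H_{\delta-\theta}\,v=0. \tag{6}$$

The unknowns occur only in the term $u_0H_\delta v$, and they occur linearly. Equation (6) is bilinear in $(u,v)$, so it suffices to impose it for $\mathbb F$-bases of the two admissible spaces.

We do this for all test matrices and all $\delta$. There are $m^{O(k)}$ choices, and each admissible space has dimension at most $2^{O(k)}B$ over $\mathbb F$. Gaussian elimination over $\mathbb F$ therefore constructs and solves the system within the stated bound.

*The true values satisfy the equations.* We work in the ring

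$$R[y]/(y_1^{\delta_1+1},\dots,y_m^{\delta_m+1}),$$

and put $u(y)=\sum_\theta u_\theta y^\theta$. By (5), the vector $u(y)H(p+y)$ is a multiple of $y^\delta$. By (3) and the invertibility of $\Psi$, so is $u(y)\Phi(y)D$. Multiplying the latter vector by any $y_e$ therefore gives zero.

Next, $H_0v=0$ and the invertibility of $\Phi(0)$ imply that $D\Psi(0)v=0$. Hence,

$$u(y)H(p+y)v=u(y)\Phi(y)D\,\bigl(\Psi(y)-\Psi(0)\bigr)v=0,$$

because every term of $\Psi(y)-\Psi(0)$ contains some $y_e$. The coefficient of $y^\delta$ in this identity is (6).

*The solution is unique.* For each unknown $\xi_\gamma$, we exhibit an equation in which, modulo $\tau$, it is the lexicographically greatest unknown with a nonzero coefficient.

Because $|\gamma|>3h$, there are $b\in\{1,2\}$ and a set $W$ of $h$ arcs on which $\gamma$ equals $b$. Use the test matrix of $(w,b,W)$. Let $u(y)$ be the row of $\Phi(y)^{-1}$ that corresponds to a zero row of $D$. Let $v$ be the column of $\Psi(0)^{-1}$ that corresponds to a zero column of $D$. Then $u(y)H(p+y)=0$ and $H_0v=0$, so both give admissible choices. Moreover, $u_0$ and $v$ are nonzero modulo $\tau$, because they are a row and a column of invertible matrices.

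Among the rows $S$ with $u_0[S]\not\equiv0\pmod\tau$, choose $S^*$ with the lexicographically greatest incidence vector. Choose the column $T^*$ from $v$ in the same way, and set

$$\delta=\gamma-b1_{S^*\cup T^*}.$$

This is one of the vectors $\delta$ used above. By (4), the pair $(S,T)$ contributes to (6) the term

$$u_0[S]\,v[T]\binom{b1_{S\cup T}+\delta}{\delta}\,\xi_{\,b1_{S\cup T}+\delta},$$

which is absent if the subscript has a coordinate greater than two.

For $(S^*,T^*)$, the subscript is $\gamma$. The binomial coefficient is one, because $\delta$ vanishes on $S^*\cup T^*$, so the coefficient of $\xi_\gamma$ is nonzero modulo $\tau$. For any other pair, either the coefficient is divisible by $\tau$ or the subscript is lexicographically smaller than $\gamma$.

Choosing one such equation for each $\gamma$ gives a square system that is triangular modulo $\tau$, with a nonzero diagonal. Its determinant is a unit of $R$, and so the solution is unique. □

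### 2.4. The Scaling Algorithm

We perturb the costs to $w^*_e=3^mc_e+3^{e-1}$. For $\alpha\in\{0,1,2\}^m$,

$$w^*\cdot\alpha=3^m(c\cdot\alpha)+\sum_e\alpha_e3^{e-1},$$

and the last sum is less than $3^m$. Because $w^*$ is positive, its minimizer over $\mathcal X$ has an empty matching $J$. The minimizer is therefore the incidence vector of a shortest feasible path, and its coordinates are the last $m$ ternary digits of $\operatorname{opt}(w^*)$.

Let $\ell=O(m+\log C)$ be the number of bits in the largest entry of $w^*$. Algorithm 1 moves from $w=0$ to $w=w^*$ while maintaining the table of $w$ and the number $z=\operatorname{opt}(w)$.

**Algorithm 1.** Procedure that finds a shortest path through prescribed arcs.

```
procedure PRESCRIBEDPATH
  choose p uniformly at random from F^m;
  if f(p) = 0 then return "no feasible path";
  w = 0; z = 0;
  compute the table of w with precision 2m + 3;
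  for i = l - 1 down to 0 do
    w = 2w; z = 2z;
    replace tau by tau^2 in the table;
    for each arc e such that bit i of w*(e) is 1 do
      extend the table by two orders (Lemma 2.6);
      apply substitution (7);
      let tau^d be the largest power of tau that
        divides the entry of order zero;
      divide the table by tau^d;
      w(e) = w(e) + 1; z = z + d;
    end for
    truncate the table to precision 2m + 3;
  end for
  return K and the arcs given by the last m ternary digits of z;
end procedure
```

The algorithm stops with a failure if a linear system does not have a unique solution, if an entry of order zero is divisible by $\tau^3$, if a division is not exact, or if the output is not a feasible path.

*Proof of Theorem 2.2.* If there is no feasible path, then $f=0$ and the answer is correct. Assume that there is one.

The sequence of vectors $w$ is determined by $w^*$ and does not depend on $p$. It has at most $(m+2)\ell$ members. Let $|\mathbb F|$ be the least power of two that is at least $(m+2)\ell\cdot6m(4m)^h/\varepsilon$. A nonzero polynomial of degree $r$ vanishes at a uniformly random point with probability at most $r/|\mathbb F|$ (Schwartz 1980). By Lemma 2.5, $p$ is regular for the whole sequence with probability at least $1-\varepsilon$. Assume that this event occurs.

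*Initialization.* We have $F_0=f$, and $f(p)\ne0$ by regularity. An entry of the table involves shifts in at most $3h$ variables, each of degree at most two. We obtain it by interpolation from at most $3^{3h}$ evaluations of (1).

*Doubling.* The polynomial $F_{2w}$ is $F_w$ with $\tau$ replaced by $\tau^2$. The point $p$ does not involve $\tau$. Thus, a table of $w$ with precision $B$ gives a table of $2w$ with precision $2B$.

*Increasing one cost.* Let $w'=w+1_{\{e\}}$, and let $\widetilde F$ be $F_w$ with $x_e$ replaced by $\tau x_e$. Then

$$\widetilde F(p+y)=\sum_\beta F_w^{(\beta)}(p)\,\bigl((\tau-1)p_e+\tau y_e\bigr)^{\beta_e}\prod_{i\ne e}y_i^{\beta_i}. \tag{7}$$

Because $\beta_e\le2$, the coefficients of order at most $3h$ on the left use only terms with $|\beta|\le3h+2$. Two applications of Lemma 2.6 supply these terms at the current precision.

We have $\widetilde F=\tau^dF_{w'}$, where $d=\operatorname{opt}(w')-\operatorname{opt}(w)\in\{0,1,2\}$. By Lemma 2.5(i), $d$ is the order of vanishing of $\widetilde F(p)$ in $\tau$. The algorithm therefore finds $d$ correctly if the precision is at least three. Division by $\tau^d$ gives the table of $w'$ and loses at most two units of precision.

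*Precision and running time.* Each phase starts with precision $2m+3$ and doubles it to $4m+6$. At most $m$ increases follow, so the precision stays at least $2m+6$ until the final truncation. By induction, the table and $z$ are always correct, and the output is a shortest feasible path.

There are at most $m\ell$ increases, each taking $m^{O(k)}$ field operations. A field element has $O(k\log m+\log(\ell/\varepsilon))$ bits, which gives the stated running time. □

The dependence on $C$ can be confined to a preprocessing step. Given a rational vector $c$ with $m$ coordinates, the algorithm of Frank and Tardos (1987) finds in polynomial time an integer vector $\bar c$ with $O(m^3)$ bits per entry such that $c\cdot a$ and $\bar c\cdot a$ have the same sign for all $a\in\{-1,0,1\}^m$. This preserves nonnegativity and all comparisons between paths. For constant $\varepsilon$, the remaining work is then $m^{O(k)}$.

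## 3. Incremental Paths and Cycles Through Prescribed Nodes

In this section, we first solve the arc exclusion problem for fixed $k$. We then show that it is hard when $k$ is a parameter. Finally, we consider cycles through prescribed nodes.

### 3.1. Incremental Shortest Path with Arc Exclusion

**Definition 3.1 (Undirected Incremental Shortest Path with Arc Exclusion).** Let $G=(N,A)$ be an undirected network with nonnegative costs, let $P^0$ be a path from $s$ to $t$, and let $k\ge1$. Find a path $P$ from $s$ to $t$ of minimum cost subject to $|P^0\setminus P|\le k$. A retained arc may be traversed in either direction.

This problem contains the problem of §2. After the subdivision in §2.1, join $s$, the $k$ prescribed arcs, and $t$ into a path $P^0$ by $k+1$ new arcs, each costing more than all the old arcs together. With a limit of $k+1$, the solutions that avoid the new arcs are exactly the feasible paths. The next theorem uses a reduction in the other direction.

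**Theorem 3.2.** *For any $0<\varepsilon\le1/2$, the undirected incremental shortest path problem with arc exclusion and nonnegative costs can be solved with probability at least $1-\varepsilon$ in $m^{O(k)}\log^{O(1)}(C/\varepsilon)$ time.*

*Proof.* Enumerate the at most $(m+1)^k$ sets $U\subseteq P^0$ with $|U|\le k$. The arcs of $P^0\setminus U$ form at most $k+1$ node-disjoint segments. At each interior node of a segment, delete all arcs other than the two in the segment. Then prescribe one arc of each segment.

Every path from $s$ to $t$ that contains $P^0\setminus U$ survives these deletions. Conversely, the interior nodes now have degree two and differ from $s$ and $t$, so a path that uses one arc of a segment uses all of it. The feasible paths are therefore exactly the paths that contain $P^0\setminus U$.

Apply Theorem 2.2 with error probability $\varepsilon/(m+1)^k$, or an ordinary shortest path algorithm if there is no segment. Return the cheapest path found over all $U$. With probability at least $1-\varepsilon$, every call is correct and this path is optimal. □

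### 3.2. Dependence on the Number of Excluded Arcs

In the *$k$-change problem*, we are given symmetric nonnegative distances on $n\ge 3$ cities and a tour. We must decide whether some shorter tour omits at most $k$ of its arcs. Marx (2008) proves that this problem is W[1]-hard with parameter $k$. Guo et al. (2013) prove that, under the exponential time hypothesis (ETH), it has no $g(k)n^{o(k/\log k)}$ time algorithm for any computable function $g$. Their reduction gives the same bound for randomized algorithms under the randomized form of the hypothesis.

**Theorem 3.3.** *The problem of Definition 3.1 is W[1]-hard with parameter $k$. Under the (randomized) ETH, it has no (randomized) algorithm with running time $g(k)L^{o(k/\log k)}$, where $L$ is the input length and $g$ is computable.*

*Proof.* Let the given tour be $1,2,\dots,n$. Represent city $i$ by two nodes $i'$ and $i''$. For $i\ne1$, join these nodes by a *city path* of $k+1$ arcs of cost zero. For $i\ne j$, join both nodes of $i$ to both nodes of $j$ by arcs whose cost is the distance between the cities. Set $s=1''$ and $t=1'$. Let $P^0$ consist of all city paths, the arcs $\{i'',(i+1)'\}$ for $i<n$, and the arc $\{n'',1'\}$.

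A path that excludes at most $k$ arcs of $P^0$ uses an arc of every city path, and hence uses every city path entirely. It thus describes a tour of the same cost that omits at most $k$ arcs of the given tour.

Conversely, take such a tour. At each city, assign its two tour arcs to its two nodes, giving each retained arc its original node. Together with the city paths, these arcs form a path from $s$ to $t$ of the same cost that excludes at most $k$ arcs of $P^0$.

Thus, $P^0$ can be improved if and only if the tour can. The reduction is polynomial and preserves $k$. □

### 3.3. Shortest Cycle Through Prescribed Nodes

**Theorem 3.4.** *In an undirected network with nonnegative costs, a shortest cycle through $k\ge3$ prescribed nodes can be found, or its absence reported, with probability at least $1-\varepsilon$ in $m^{O(k)}\log^{O(1)}(C/\varepsilon)$ time, for any $0<\varepsilon\le 1/2$.*

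*Proof.* Replace each prescribed node by two copies. Replace each arc by arcs of the same cost between all copies of its end nodes. Use the two copies of one prescribed node as $s$ and $t$, and join the copies of each other prescribed node by a prescribed arc of cost zero.

A cycle through the prescribed nodes gives a feasible path of the same cost. Conversely, identifying the copies turns a feasible path into a closed walk on at least three nodes with no repeated node, which is a cycle of the same cost. The result follows from Theorem 2.2. □

A prescribed arc of a cycle is handled by subdividing it and prescribing the new node.

## 4. Conclusion

We have shown that, for each fixed $k$, the incremental shortest path problem with arc exclusion is solvable in randomized polynomial time in undirected networks with nonnegative binary costs, although its directed version is NP-hard for $k=2$. Under the randomized ETH, the exponent $O(k)$ is best possible up to a factor of $O(\log k)$. The same scaling algorithm finds shortest paths and cycles through a fixed number of prescribed elements.

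The algorithm is randomized, and its exponent depends on $k$. For the prescribed element problems, Theorem 3.3 does not apply, and we have not determined whether a running time of $g(k)(m\log C)^{O(1)}$ is possible.
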